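# BLIND EXTRACTION OF NEAR-GAUSSIAN SOURCES FROM PREWHITENED MIXTURES: SYMMETRIC RULES NEED NEARLY CUBIC TIME, AN ORDERED RULE NEARLY QUADRATIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many samples an adaptive rule needs, from a random start, to extract sources from a prewhitened mixture of $n$ identically distributed sources of kurtosis $\kappa$. The rules considered store only an orthogonal separating matrix and rotate it by a function of the current outputs. For a near-Gaussian source family, with $\kappa$ small enough in terms of $n$, every such rule that treats its outputs symmetrically needs at least of order $n^3/(\kappa^2\log^2 n)$ samples to extract even one source. The bound holds for all nonlinearities and all step size schedules. We then give an ordered rule, costing $O(n^2)$ operations per sample, that extracts every source within $n^2(\log n)^{O(1)}/\kappa^2$ samples, spread over polylogarithmically many runs. This rule works for every even source distribution with exponential tails and known nonzero kurtosis.

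## 1. INTRODUCTION

An adaptive algorithm for blind signal separation (BSS) must first leave the region in which each output mixes many sources, and then settle at a separating solution. Local stability analyses describe the second phase. When the sources are numerous, the first phase can take far longer.

Two ways of organizing the outputs are common:

- *symmetric* rules, such as the natural gradient and EASI updates [1, 2], which treat all outputs alike, and
- *ordered* rules, in which each output is decorrelated from those before it [3, 4].

Douglas and Sun [4] used an ordering to accommodate kurtoses of both signs, at a cost per sample proportional to the size of the separating matrix. For identically distributed sources that motive disappears, and symmetry seems the natural choice.

In this paper, we show that symmetry can cost a factor of nearly $n$ in convergence time, even for identically distributed sources. Our results concern prewhitened data and rules whose only state is an orthogonal matrix.

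1. For a family of near-Gaussian sources, every symmetric rule leaves all outputs mixed after $cn^3/(\kappa^2\log^2n)$ samples. The update need not be a gradient, be continuous, act componentwise, or take small steps.
2. For even source distributions with exponential tails and known $\kappa\neq0$, an ordered rule extracts an expected $n/(\log n)^{O(1)}$ sources simultaneously from $n^2(\log n)^{O(1)}/\kappa^2$ samples. Polylogarithmically many runs find all $n$ sources.
3. The ordered rule retains the $O(n^2)$ cost per sample of [4].

The first result requires $\kappa\le\kappa_0(n)$, and our proof gives no explicit $\kappa_0(n)$. The second does not place all $n$ sources at the outputs at the same time.

## 2. REVIEW OF ORTHOGONAL EQUIVARIANT RULES

The entries of the source vectors $s(k)\in\mathbb R^n$ are independent and identically distributed across sources and time. Their distribution is even, with unit variance and kurtosis $\kappa=E\{s_a^4\}-3$. The prewhitened data and the outputs are
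$$v(k)=\Gamma s(k),\qquad y(k)=W(k)v(k)=C(k)s(k),\tag{1}$$
where $\Gamma$ is an unknown orthogonal matrix and $C=W\Gamma$. We denote the rows of $C$ by $c_i^T$ and its columns by $h_a$.

A *rule* is a recursion
$$W(k+1)=R_k(y(k))\,W(k),\tag{2}$$
with $W(0)$ Haar distributed on $O(n)$ and $R_k:\mathbb R^n\to O(n)$ measurable. The functions $R_k$ may depend on the source distribution and on an independent random seed. Such rules are equivariant in the sense of [2].

Let $\mathcal B$ be the group of signed permutation matrices. A rule is *symmetric* if, for each value of the seed,
$$R_k(Sy)=S\,R_k(y)\,S^T\qquad\text{for all }S\in\mathcal B.\tag{3}$$
An example is $R_k(y)=\exp(\mu_k[f(y)y^T-yf^T(y)])$, with any odd nonlinearity $f$ applied entrywise and any step sizes $\mu_k$. Its Cayley and polar variants are also symmetric.

Basalyga and Rattray [5] predicted cubic learning times from a diffusion analysis of particular on-line rules with a fixed number of non-Gaussian sources. Cubic thresholds for single-vector stochastic gradient methods appear in [6, 7]. For one non-Gaussian direction, smoothing the contrast gives a quadratic sample size [7]. Smoothing exploits the partial trace of the fourth cumulant, which in model (1) equals $\kappa I$ and carries no information about $\Gamma$.

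Auddy and Yuan [8] obtain quadratic sample size with a batch method and prove a matching bound, up to logarithms, for low-degree polynomial estimators. The memory bound of Dudeja and Hsu [9], for one weakly non-Gaussian direction, gives only about $n/\kappa^2$ samples when $n^2$ bits are stored. None of these results compares symmetric and ordered rules of the form (2).

We use two standard facts. Throughout, $O(n)$ carries the Frobenius metric.

**(F1)** The Ricci curvature of $SO(n)$ is $(n-2)/4$. Under Haar measure on either component of $O(n)$, a 1-Lipschitz function is sub-Gaussian with variance parameter $O(1/n)$. Hypercontractivity gives $\|\phi\|_p\le p^{O(1)}\|\phi\|_2$ for $p\ge2$ and polynomials of degree at most four, uniformly in $n$ [10, 11].

**(F2)** If a diffusion has generator $\frac12\Delta+Z$ and $\frac12\mathrm{Ric}-\nabla Z\ge k$, its transition operator over time $t$ multiplies Lipschitz constants by at most $e^{-kt}$ [12]. Lipschitz fields $Z$ are covered by mollification.

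## 3. ANALYSIS OF SYMMETRIC RULES

### 3.1. The Lower Bound

Let $H_3(z)=z^3-3z$ and $H_4(z)=z^4-6z^2+3$. For $0<\kappa\le4$,
$$p_\kappa(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}\Big(1+\frac{\kappa}{24}H_4(z)\Big)\tag{4}$$
is an even density with unit variance and kurtosis $\kappa$.

**Theorem 1: Convergence Time of Symmetric Rules.** *There are absolute constants $c,K,n_0>0$ such that, for every $n\ge n_0$, some $\kappa_0(n)>0$ has the following property. If the sources have density (4) with $\kappa\le\kappa_0(n)$, then every symmetric rule satisfies*
$$\Pr\Big\{\max_{i,a}C_{ia}^2(N)>\frac{K\log n}{n}\Big\}\le\frac1{n^2}\qquad\text{for each }N\le\frac{c\,n^3}{\kappa^2\log^2n}.\tag{5}$$

The level $(\log n)/n$ is already attained by a random orthogonal matrix.

The proof has three parts. A certain diffusion stays in the mixed region. Every symmetric rule with bounded total motion reduces to that diffusion. Finally, a rule with large total motion forgets its past. We fix the seed throughout.

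### 3.2. A Diffusion That Stays Mixed

Write $\circ$ for the entrywise product. The gradient of $\frac14\sum C_{ia}^4$ on $O(n)$ is
$$b(C)=\tfrac12(G-CG^TC),\qquad G=C\circ C\circ C.$$
A *$T$-process* is a diffusion $X_t$ on $O(n)$, run for a finite time, with generator
$$\tfrac12\Delta+\beta(t)\,b\cdot\nabla,\qquad\int\beta^2(t)\,dt\le T.\tag{6}$$
Here $\beta$ is deterministic and piecewise constant. At finitely many deterministic times, $X_t$ may also be multiplied on the left by deterministic orthogonal matrices.

Suppose that $b$ in (6) is replaced by any $\ell$-Lipschitz tangent field. Left multiplications are isometries, and
$$|\beta|\ell\le\frac{n-2}{16}+\frac{4\beta^2\ell^2}{n-2}.$$
By (F2), the transition operator from time $t'$ to time $t$ therefore multiplies Lipschitz constants by at most
$$\exp\Big(-\frac{(n-2)(t-t')}{16}+\frac{4T\ell^2}{n-2}\Big).\tag{7}$$

**Lemma 1.** *There are absolute constants $c,K_1>0$ such that, for large $n$ and $T=cn^3/\log^2n$, every $T$-process started from Haar measure satisfies*
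$$\Pr\Big\{\max_{i,a}(X_t)_{ia}^2>\frac{K_1\log n}{n}\Big\}\le n^{-3}\quad\text{at each time }t.$$

*Proof:* Put $\lambda^2=K_1(\log n)/n$. Let $g(x)$ be the cube of $x$ after clipping $x$ to $[-\lambda,\lambda]$, and apply $g$ entrywise. Let $\tilde G$ be the Frobenius projection of $g(C)$ onto the convex set $\{\|\cdot\|_{\rm op}\le K_2\lambda^2\}$. The field
$$\tilde b(C)=\tfrac12(\tilde G-C\tilde G^TC)$$
is tangent and has Lipschitz constant at most $\ell=(3+K_2)\lambda^2$. Let $\tilde X$ be the process with $\tilde b$ in place of $b$. Given $K_1$ and $K_2$, choose $c$ so small that (7) is at most $2e^{-(n-2)(t-t')/16}$.

Condition on $\det\tilde X_0$, and let $\phi$ be 1-Lipschitz. The martingale $E\{\phi(\tilde X_t)\mid\tilde X_{t'}\}$, $t'\le t$, has quadratic variation at most $32/(n-2)$. Its initial value is a 2-Lipschitz function of $\tilde X_0$. By (F1), $\phi(\tilde X_t)$ is thus sub-Gaussian with variance parameter $K_0/n$, where $K_0$ does not depend on $K_1$ or $K_2$.

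The law of $\tilde X_t$ is unchanged when two columns are negated. Hence the entries of $\tilde X_t$ and of $g(\tilde X_t)$ have mean zero. For large $K_1$, all entries of $\tilde X_t$ therefore lie in $[-\lambda,\lambda]$ with probability at least $1-n^{-13}$.

For unit vectors $x,x'$, the function $x^Tg(C)x'$ is $3\lambda^2$-Lipschitz. For large $K_2$, a union bound over two $\frac14$-nets of size $9^n$ gives $\|g(\tilde X_t)\|_{\rm op}\le K_2\lambda^2$ with probability at least $1-e^{-n}$. Consequently,
$$\Pr\{b(\tilde X_t)\ne\tilde b(\tilde X_t)\}\le n^{-12}\quad\text{at each time.}$$

We always have $\|b-\tilde b\|_F^2\le4n$. By Girsanov's theorem, the relative entropy of the path law of $\tilde X$ with respect to that of $X$ is
$$\tfrac12E\int\beta^2\,\|b-\tilde b\|_F^2(\tilde X_t)\,dt\le2Tn^{-11}\le n^{-8}.$$
By Pinsker's inequality, the two laws differ by at most $n^{-4}$ in total variation. □

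### 3.3. Rules with Bounded Motion

Let $E_0$ denote expectation for standard Gaussian $y$. Define the *motion* of step $k$ by
$$\alpha_k=E_0\{d_k^2(y)\},\qquad d_k(y)=\min_{S\in\mathcal B}\|R_k(y)-S\|_F.$$
Then $\alpha_k\le4n$. Call a function $u$ *invariant* if $u(SC)=u(C)$ for all $S\in\mathcal B$. By (3), the transition operators of a symmetric rule preserve invariance.

**Lemma 2.** *Fix $n\ge3$, $T$, $\Lambda$ and a smooth invariant function $F$. Consider any $N\le T/\kappa^2$ consecutive steps of a symmetric rule with total motion at most $\Lambda$, applied to the sources (4). There is a mixture of $T$-processes for which $U(C)=E\{F(X_{\rm end})\mid X_0=C\}$ is invariant and*
$$\sup_C\big|E\{F(C_{\rm end})\mid C_{\rm start}=C\}-U(C)\big|\longrightarrow0\quad\text{as }\kappa\to0.$$
*The convergence is uniform over all such rules.*

*Proof:* Constants in this proof may depend on $n,T,\Lambda,F$. Put $\epsilon=\kappa^{1/3}$.

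If $d_k(y)\le\epsilon$, write uniquely $R_k(y)=Se^{\Omega(y)}$, with $S\in\mathcal B$, $\Omega$ skew-symmetric and $\|\Omega\|_F\le2d_k$, and set $J(y)=I$. Otherwise set $\Omega(y)=0$ and $J(y)=R_k(y)$. Both $\Omega$ and $J$ obey (3). For invariant $u$,
$$u(R_kC)-u(C)=[u(e^\Omega C)-u(C)]+[u(JC)-u(C)].\tag{8}$$
Given $C$, the density of $y$ relative to the Gaussian is
$$L_C(y)=\prod_a\Big(1+\frac\kappa{24}H_4(h_a^Ty)\Big)=1+\kappa\,l_C(y)+O(\kappa^2Q(y)).$$
Here $l_C=\frac1{24}\sum_aH_4(h_a^Ty)$, and $Q$ is a fixed polynomial with $|L_C-1|\le\kappa Q$.

*Moments of $\Omega$.* By (3), $\Omega_{ij}$ is odd in $y_i$ and in $y_j$, and even in the other variables. It changes sign when $y_i$ and $y_j$ are exchanged. Hence $E_0\Omega=0$, and the covariance of $\Omega$ on skew-symmetric matrices is $\sigma_k^2$ times the identity. We have $\sigma_k^2=O(\alpha_k)$ and $\sigma_k=O(\epsilon)$.

The fourth-degree Hermite polynomials with the required parities are $H_3(y_i)y_j$, $y_iH_3(y_j)$ and $y_iy_j(y_m^2-1)$ for $m\neq i,j$. The exchange property removes the last kind. The fourth-degree component of $\Omega_{ij}$ is therefore
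$$\omega_k[H_3(y_i)y_j-y_iH_3(y_j)],\qquad 12\omega_k^2\le E_0\Omega_{ij}^2=\sigma_k^2/2,$$
with $\omega_k$ independent of $i,j$. Since $E_0\{H_3(y_i)y_jH_4(h_a^Ty)\}=24C_{ia}^3C_{ja}$,
$$E_0\{\Omega\,l_C\}\,C=2\omega_k\,b(C).\tag{9}$$

*The comparison process.* For step $k$, run (6) for time $\sigma_k^2$ with $\beta_k=2\kappa\omega_k/\sigma_k^2$, omitting this part if $\sigma_k=0$. Then multiply on the left by $J(y')$, where $y'$ is an independent Gaussian vector. Because $\beta_k^2\sigma_k^2\le\kappa^2/6$, conditioning on all the $y'$ gives a $T$-process.

The backward expectations of $F$ under this process are invariant. They are also bounded in $C^4$. Indeed, left-invariant derivatives commute with $\Delta$ and with left multiplication. The maximum principle and Gronwall's inequality then bound their growth by $\exp(O(\int|\beta|))$, and $\int|\beta|=O(\sqrt{T\Lambda})$.

*The one-step error.* Let $u$ be one of these backward expectations. Taylor's formula and (9) show that the first bracket in (8) has mean
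$$\tfrac12\sigma_k^2\Delta u+2\kappa\omega_k\,b\cdot\nabla u+O(\epsilon\alpha_k+\epsilon\kappa\sqrt{\alpha_k}).$$
The second bracket is $O(d_k1_{\{d_k>\epsilon\}})$. Splitting according to whether $Q\le1/\epsilon$, we find that replacing $L_C$ by $1$ changes its mean by
$$O\big(\kappa\alpha_k/\epsilon^2+\kappa\sqrt{\alpha_k}\,\|Q1_{\{Q>1/\epsilon\}}\|_2\big).$$
The Gaussian mean of this bracket has $C^2$ norm $O(\alpha_k/\epsilon)$.

One comparison step changes $u$ by this Gaussian mean plus the two main terms above, with error
$$O\big((\sigma_k^2+\kappa\sigma_k)^2+(\sigma_k^2+\kappa\sigma_k)\alpha_k/\epsilon\big)=O(\epsilon\alpha_k).$$
Finally, $\sum\alpha_k\le\Lambda$ and $\sum\kappa\sqrt{\alpha_k}\le\sqrt{T\Lambda}$. The sum of all one-step errors thus tends to zero uniformly, and telescoping proves the lemma. □

### 3.4. Rules with Large Motion

**Lemma 3.** *Let $n\ge9$ and $M,\varepsilon>0$. There is a $\Lambda_0$ with the following property. For Gaussian sources, after any segment of a symmetric rule with total motion at least $\Lambda_0$, the mean of every invariant $M$-Lipschitz function is within $\varepsilon$ of its Haar mean, whatever the initial matrix.*

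*Proof:* We first show that $\mathcal B$ is a maximal closed subgroup of $O(n)$. It acts irreducibly on skew-symmetric matrices and meets both components of $O(n)$. A proper closed subgroup $\mathcal G\supseteq\mathcal B$ is therefore finite. Its reflections generate an irreducible reflection group of rank $n\ge9$, which has type $A_n$, $B_n$ or $D_n$ and hence at most $n^2$ reflections [13]. These must be the $n^2$ reflections of $\mathcal B$. Thus $\mathcal G$ normalizes $\mathcal B$ and preserves its conjugacy class of $n$ coordinate reflections, the other class having $n(n-1)$ members. It follows that $\mathcal G=\mathcal B$.

By uniform polynomial approximation, it suffices to treat the space $\mathcal P$ of invariant polynomials of bounded degree with Haar mean zero. Give it the $L^2$ norm. By maximality, every nonzero $u\in\mathcal P$ has stabilizer exactly $\mathcal B$ under left translation. We claim that, for some $c'>0$,
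$$\mathrm{dist}\big(u(R\,\cdot),\mathcal P\big)\ge c'\,\mathrm{dist}(R,\mathcal B)\,\|u\|.\tag{10}$$
If the left side vanishes and $u\neq0$, then $R$ normalizes $\mathcal B$, so $R\in\mathcal B$. Next consider the derivative of $u(e^{t\Omega}\,\cdot)$ at $t=0$, for $\Omega\ne0$. It is nonzero because the stabilizer is finite. It is orthogonal to $\mathcal P$ because the average of $S\Omega S^T$ over $\mathcal B$ is zero. Compactness now gives (10).

For Gaussian sources, step $k$ sends $u$ to $E_0u(R_k(y)\,\cdot)$. This function lies in $\mathcal P$, so it equals the mean of the projections of $u(R_k(y)\,\cdot)$ onto $\mathcal P$. By (10), its squared norm is at most $(1-c'^2\alpha_k)\|u\|^2$. Iterating and using the equivalence of norms on $\mathcal P$ completes the proof. □

*Proof of Theorem 1:* Take $T$ from Lemma 1, and put $K=2K_1$ and $\varepsilon=n^{-3}$. Choose a smooth invariant $F$ with values in $[0,1]$ that equals $0$ when $\max C_{ia}^2\le K_1(\log n)/n$ and equals $1$ when $\max C_{ia}^2\ge K(\log n)/n$.

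By (7), applied to $b$ itself, every function $U$ in Lemma 2 is $M$-Lipschitz for an $M$ that does not depend on $\Lambda$. By Lemma 1, its Haar mean is at most $\varepsilon$. Take $\Lambda_0$ from Lemma 3, an integer $m\ge nT/\varepsilon^2$, and $\Lambda=m(\Lambda_0+4n)$. Choose $\kappa_0(n)$ so that the error in Lemma 2 is at most $\varepsilon$.

If the total motion is at most $\Lambda$, Lemma 2 gives $EF(C(N))\le2\varepsilon$.

Otherwise, working backward from time $N$, mark $m$ consecutive segments, each with motion between $\Lambda_0$ and $\Lambda_0+4n$. One of them has at most $N/m$ steps. A source vector has relative entropy at most $n\kappa^2/24$ with respect to the Gaussian. Making the sources Gaussian in that segment therefore changes probabilities by at most $\varepsilon$.

The motion after this segment is at most $\Lambda$. Apply Lemma 2 to the steps after the segment, and Lemma 3 to the segment itself. This gives $EF(C(N))\le4\varepsilon\le n^{-2}$. □

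*Remark:* Equation (9) shows what symmetry takes away. However the rule is designed, its small steps respond to the fourth cumulant only through the gradient of the ordinary kurtosis contrast.

## 4. AN ORDERED RULE WITH POOLED ENERGIES

### 4.1. The Algorithm

For a large constant $c_*$, set
$$L=\lceil\log^{10}n\rceil,\quad r=\Big\lfloor\frac n{\log^{c_*}n}\Big\rfloor,\quad\rho=\frac rn,\quad\eta=\frac{\rho^7\kappa}{n^2}.$$
Divide the first $(L+1)r$ outputs into consecutive groups $I_1,\dots,I_{L+1}$ of size $r$. The first $L$ groups are the *reference groups*. The update is
$$q_l=\sum_{i\in I_l}(y_i^2-1),\qquad f_i(y)=y_i\sum_{l=1}^Lg_{il}q_l,\tag{11}$$
$$W(k+1)=\mathrm{GS}\big[W(k)+\eta f(y(k))v^T(k)\big],\tag{12}$$
where GS orthonormalizes the rows from top to bottom. This is (2) with $R(y)=\mathrm{GS}[I+\eta f(y)y^T]$, using any fixed convention for a vanishing row. A rank-one QR update computes (12) in $O(n^2)$ operations [14].

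Let $\nu(k)=\sqrt{2\rho/n}\,(1+2\rho\eta\kappa)^k$. Table 1 lists one run.

**Table 1: One Run of the Ordered Rule**

| Stage | Action | Samples |
|---|---|---|
| Start | Apply a Haar rotation to all rows | none |
| 1 | Use (12), with $g_{il}=1$ for $i\in I_l$ and $0$ otherwise | the least $k_1$ with $\nu:=\nu(k_1)\ge\rho^5$ |
| Reset | Apply a Haar rotation to the non-reference rows | none |
| 2 | Use (12), with $g_{il}$ drawn once as independent $N(0,1)$ variables for $i\in I_{L+1}$, and $0$ otherwise | $\lceil\log^4n/(\eta\kappa\nu\sqrt L)\rceil$ |

Stage 1 amplifies the chance differences in how much of each source reaches each reference group. These differences give every source a signature in $\mathbb R^L$. In Stage 2, each row of $I_{L+1}$ seeks the source whose signature best matches its coefficients.

Pooled output energies are familiar from independent subspace analysis [15], Gram–Schmidt stochastic updates from [16], and random contractions of a cumulant from batch methods such as [8]. Here the signatures must be built and stored within $W$ itself.

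**Theorem 2: Convergence Time of the Ordered Rule.** *In model (1), suppose that $\kappa\neq0$ is known and $E\{e^{|s_a|/M_0}\}\le2$. There are $c_*,c_1,n_1$, depending only on $M_0$, such that for $n\ge n_1$:*

*2.1 A run uses at most $n^2(\log n)^{c_1}/\kappa^2$ samples.*

*2.2 Say that source $a$ is extracted if some $C_{ia}^2\ge1-1/\log n$. At the end of a run, each source is extracted with probability at least $(\log n)^{-c_1}$.*

*2.3 With probability at least $1-1/n$, every source is extracted at the end of at least one of $\lceil2(\log n)^{c_1+1}\rceil$ runs.*

In the proof, $\tilde O$ and $\lesssim$ hide powers of $\log n$ whose exponents do not depend on $c_*$ or $\kappa$. A quantity $\tilde O(\sqrt\rho)$ can therefore be made smaller than any prescribed power of $1/\log n$. "With high probability" means with probability $1-O(n^{-5})$. With high probability all $|g_{il}|\le\log n$, which we assume in the estimates.

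Define
$$P_l=\sum_{i\in I_l}c_ic_i^T,\qquad m_l=\big((P_l)_{aa}-\rho\big)_{a\le n},\qquad D_l=\mathrm{diag}(m_l).$$
The entries of each $m_l$ sum to zero. We measure time by $t=\eta\kappa k$, and integrals over $t$ denote the corresponding sums.

### 4.2. Analysis of One Step

Let $\Pi$ and $\Pi'$ project onto the orthogonal complement of the first $j$ rows of $C$, before and after a step. Here $j$ is a multiple of $r$ in Stage 1, and $j\ge Lr$ in Stage 2. Put
$$M_l=\sum_{i\le j}g_{il}c_ic_i^T,\qquad z=\eta\sum_lq_lM_ls,\qquad\tilde s=\Pi s.$$

**Lemma 4.** *We have $\Pi'-\Pi=Z_1+Z_2+Z_3$, where*
$$Z_1=-(z\tilde s^T+\tilde sz^T),\qquad Z_2=-(s^Tz)Z_1+|\tilde s|^2zz^T-|z|^2\tilde s\tilde s^T.$$
*Conditionally on the past,*
$$EZ_1=-\eta\kappa\sum_l(M_lD_l\Pi+\Pi D_lM_l).\tag{13}$$
*For unit vectors $x,x'$ determined by the past and $p=O(\log n)$, the conditional $L^p$ norms of $x^TZ_ix'$, $i=1,2,3$, are respectively $\tilde O(|\eta|\sqrt n)$, $\tilde O(\eta^2n^2)$ and $\tilde O(|\eta|^3n^{7/2})$.*

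*Proof:* Suppose that $|s^Tz|\le\frac12$, and put $\tilde z=z/(1+s^Tz)$. The map $x\mapsto x-\tilde z(s^Tx)$ carries the range of $\Pi$ onto that of $\Pi'$. Since $\Pi z=0$,
$$\Pi'-\Pi=\frac{-\tilde z\tilde s^T-\tilde s\tilde z^T+|\tilde s|^2\tilde z\tilde z^T-|\tilde z|^2\tilde s\tilde s^T}{1+|\tilde s|^2|\tilde z|^2}.$$
In $L^p$, we have $|x^Ts|\lesssim1$ and $|s|,|q_l|\lesssim\sqrt n$. Hence
$$|x^Tz|\lesssim|\eta|\sqrt n,\qquad|z|\lesssim|\eta|n,\qquad|s^Tz|\lesssim|\eta|n^{3/2}.$$
Expanding the quotient gives the three bounds. The event $|s^Tz|>\frac12$ is absorbed in $Z_3$, because its indicator is at most $(2|s^Tz|)^5$ and $|\eta|\le n^{-2}$.

Finally, $E\{q_lss^T\}=2P_l+\kappa(\rho I+D_l)$, and $M_l\Pi=M_lP_l\Pi=0$ in both stages. This gives (13). □

Burkholder's maximal inequality and the triangle inequality in $L^p$ now bound the accumulated errors. Over a time $t\lesssim\rho^{-5}$, with high probability and uniformly over subintervals,
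$$\begin{aligned}&\text{the martingale parts of }x^T(Z_1+Z_2)x'\text{ sum to }\tilde O\big(\sqrt{t\rho^7/n}\big),\\&\textstyle\sum|x^TZ_2x'|\lesssim t\rho^7,\qquad\sum|x^TZ_3x'|\lesssim t\rho^7/\sqrt n.\end{aligned}\tag{14}$$
These bounds hold simultaneously for any polynomial number of choices of $x,x'$. They also hold with deterministic weights of size at most one.

### 4.3. Analysis of Stage 1

For matrices, $\|\cdot\|_\infty$ denotes the largest absolute row sum. For $l,l'\le L$, let $V^{ll'}$ have zero diagonal and off-diagonal entries
$$V^{ll'}_{ac}=P_l(0)_{ac}\,P_{l'}(0)_{ac}-(\rho\delta_{ll'}-\rho^2)/n.$$

**Lemma 5.** *With high probability, any two matrices $V,V'$ of this family satisfy*
$$\|V\|_\infty\lesssim\rho,\qquad\max_l\|Vm_l(0)\|_\infty\lesssim1/n,\qquad\|VV'\|_\infty\lesssim n^{-1/2}.$$

*Proof:* By (F1), the entries of $m_l(0)$ and the off-diagonal entries of $P_l(0)$ are $\tilde O(n^{-1/2})$. The first bound follows from $\sum_c(P_l)_{ac}^2=(P_l)_{aa}$ and the Cauchy–Schwarz inequality.

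Condition on two columns $h_a,h_b$ satisfying these estimates. The other columns form a Haar basis of their complement. For an even polynomial $\phi$ of degree at most four, the sum of $\phi(h_c)$ over these columns differs from its mean by $\tilde O(\sqrt n\,\|\phi\|_2)$ with high probability. To see this, note that spherical harmonics of degree two or four have correlation $O(1/n)$ at orthogonal points. This bounds the variance, and (F1) bounds the higher moments.

Each of $V_{ac}$, $V'_{cb}$ and $m_l(0)_c$ is a quadratic form in $h_c$ minus a constant. Their conditional means are $\tilde O(n^{-3/2})$, $\tilde O(n^{-3/2})$ and $O(1/n)$. For symmetric matrices $X,Y$ on the complement,
$$|\mathrm{Cov}(h_c^TXh_c,\,h_c^TYh_c)|=O(n^{-2})\big(|\mathrm{tr}XY|+|\mathrm{tr}X\,\mathrm{tr}Y|/n\big).$$

For $\phi=V_{ac}m_l(0)_c$, the last bracket is $O(1)$. Thus $\phi$ has mean $\tilde O(n^{-2})$ and norm $\tilde O(n^{-3/2})$. The omitted term $c=b$ is $\tilde O(n^{-3/2})$, so the second bound follows.

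For $\phi=V_{ac}V'_{cb}$, the bracket is $\tilde O(1/n)$. Thus $\phi$ has mean $\tilde O(n^{-3})$ and norm $\tilde O(n^{-2})$. The off-diagonal entries of $VV'$ are therefore $\tilde O(n^{-3/2})$. Its diagonal entries are $\tilde O(1/n)$, which gives the third bound. □

Put $\xi_l(k)=m_l(k)/\nu(k)$.

**Lemma 6.** *With high probability, at the end of Stage 1 we have $\max_l\|\xi_l\|_\infty\lesssim1$ and*
$$\Big|\frac1L\sum_l\xi_{la}\xi_{lc}-\delta_{ac}\Big|\le\frac1{\log^2n}\qquad\text{for all }a,c.\tag{15}$$

*Proof:* Generate two initial columns by orthonormalizing two Gaussian vectors. Up to errors $\tilde O(\sqrt\rho)$, the corresponding $2L$ numbers $\xi_{la}(0),\xi_{lc}(0)$ are independent standardized $\chi_r^2$ variables. By the moment inequality for independent sums, the left side of (15) is initially $O(\log^{-5/2}n)+\tilde O(\sqrt\rho)$. Also $\|\xi_l(0)\|_\infty\lesssim1$. It therefore suffices to show that each $\xi_l$ changes by $\tilde O(\rho)$ in sup norm.

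Stop at the first step at which one of these changes exceeds one. The stage lasts a time $t_1\lesssim1/\rho$. Before stopping, $\mu:=\max_l\|m_l\|_\infty\lesssim\nu(k)$, so $\int\mu\,dt\lesssim\rho^4$.

Let $e_a$ be the $a$th coordinate vector. Apply (13) and (14) to the bilinear forms in
$$|(P_l-P_l(0))e_a|^2=(P_l)_{aa}+P_l(0)_{aa}-2(P_l(0)e_a)^TP_le_a.$$
This gives $|(P_l-P_l(0))e_a|\lesssim\rho^2$. By the Cauchy–Schwarz inequality,
$$\Big\|P_l\circ P_{l'}-V^{ll'}-\frac{\rho\delta_{ll'}-\rho^2}{n}\mathbf 1\mathbf 1^T\Big\|_\infty\lesssim\rho^2.\tag{16}$$

Each $P_l$ is the difference of two projections $\Pi$. By (13), the drift of $m_l$ per unit time due to $Z_1$ is
$$2(\rho I+D_l)m_l-2\sum_{l'\le l}(P_l\circ P_{l'})m_l-2\sum_{l'<l}(P_l\circ P_{l'})m_{l'}.\tag{17}$$

The crude bound on $Z_2$ in (14) is too large for the diagonal entries, so we compute their mean. Let $j=lr$. In $(Z_2)_{aa}$, replace $|P_is|^2$ by $r$ and $|\tilde s|^2$ by $n-lr$. The error is $\tilde O(\eta^2n^{3/2})$. For $|x|,|x'|\le1$,
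$$E\{q_iq_{i'}(x^Ts)(x'^Ts)\}=E\{q_iq_{i'}\}\,x^Tx'+O(1).$$
Indeed, because the sources are even, every remaining term in the cumulant expansion is a bounded multiple of $x^TYx'$. Here $Y$ is a product of $P_i,P_{i'}$ or their diagonal parts, or the diagonal part of such a product. Consequently,
$$E(Z_2)_{aa}=\eta^2\sum_{i\le l}E\{q_i^2\}\big[(n-lr)(P_i)_{aa}-r\Pi_{aa}\big]+\tilde O(\eta^2n^{3/2}).$$
The bracket vanishes when all the $m_i$ vanish. The drift per unit time due to $Z_2$ is thus $\tilde O(\rho^7(\mu+n^{-1/2}))$.

Division by $\nu(k)$ removes the term $2\rho m_l$ from (17). Using (14), (16) and $\mathbf 1^Tm_l=0$, we obtain
$$\xi_l(t)=\xi_l(0)-\frac2{1+2\rho\eta\kappa}\int_0^t\sum V\xi_{l'}\,dt+\zeta_l(t),\qquad\|\zeta_l(t)\|_\infty\lesssim\rho,\tag{18}$$
where the sum has at most $2L$ terms. Multiplying (18) by any $V'$ and applying Lemma 5 gives
$$\|V'\xi_l(t)\|_\infty\lesssim n^{-1/2}/\rho+\rho^2\lesssim\rho^2.$$
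Substituting this bound back into (18) gives $\|\xi_l(t)-\xi_l(0)\|_\infty\lesssim\rho$. The estimate includes the stopping step, so stopping does not occur. □

### 4.4. Analysis of Stage 2

*Proof of Theorem 2:* The total time is $\tilde O(\rho^{-5})$, and one unit of time is $n^2/(\rho^7\kappa^2)$ samples. This proves 2.1.

Condition on the conclusion of Lemma 6. The reference rows stay fixed in Stage 2. Fix $j\in I_{L+1}$ and write $w=c_j$. From now on, $\Pi$ and $M_l$ refer to the first $j-1$ rows. Their paths depend neither on the coefficients $g_{jl}$ nor on the initial value of $w$. Put
$$X_a=L^{-1/2}\sum_lg_{jl}\xi_{la},\qquad\theta_a=1-\Pi_{aa},\qquad\gamma=1/\log n.$$
Use the time variable $\tau=\nu\sqrt L\,t$, in which the stage has length $\log^4n$, up to rounding.

*A source is selected.* At all times, $\sum_a\theta_a\le(L+1)r$. Call $a$ *free* if $\theta_a(0)$ plus the time average of $\theta_a$ is at most $4(L+1)\rho$. At least $n/2$ sources are free, and this set is independent of $X$.

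By (15), $X$ is Gaussian with covariance entrywise within $\log^{-2}n$ of the identity. Let $h=\sqrt{2\log n}$. The event $h+\gamma\le X_a\le h+1$ has probability at least $c'/(n\sqrt{\log n})$, for an absolute constant $c'>0$. Given this event, each other $X_c$ exceeds $h$ with probability $O(1/(n\sqrt{\log n}))$. Summing over the free sources shows that, with probability at least $c'/(4\sqrt{\log n})$, some free $a$ satisfies
$$X_a\ge X_c+\gamma\qquad\text{for all }c\ne a.\tag{19}$$
The error estimates below hold for all $a$ simultaneously, so we may apply them to this source.

*Progress is retained.* The matrix $ww^T$ is the difference of two consecutive projections. Also $|(I-\Pi)e_a|=\sqrt{\theta_a}$ and $|M_le_a|\lesssim\sqrt{\theta_a}$. By (13), the first-order drift of $w_a^2$ per unit of $\tau$ is
$$2w_a^2\Big(X_a-\sum_cX_cw_c^2\Big)+\tilde O\big(\sqrt{\theta_a}\big).$$
The first term is nonnegative. Since $a$ is free, (14) gives
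$$w_a^2(\tau)\ge w_a^2(\tau')-\tilde O(\sqrt\rho)\qquad\text{for all }\tau\ge\tau'.\tag{20}$$

*The source is reached.* The vector $w$ is the normalization of the solution of the linear recursion
$$x^+=\Pi'\big(x+\eta q\,(s^Tx)s\big),\qquad q=\sum_lg_{jl}q_l.\tag{21}$$
For a unit vector $x$ in the range of $\Pi$, we have $x^TZ_1x=0$. Lemma 4 then gives $|(I-\Pi')x|^2\lesssim\eta^2n^2$ in $L^p$. Expanding (21),
$$|x^+|^2=1+2\eta q(s^Tx)^2+\tilde O(\eta^2n^2).$$
The probability that this differs from one by more than $\frac12$ at any of the $N$ steps is at most $N\,\tilde O(|\eta|\sqrt n)^{10}$. This is negligible, uniformly in $\kappa$, because $N\eta^2\le1$. Taking logarithms and summing as in (14), we find that a solution with unit initial vector satisfies
$$\log|x_{\rm end}|=\int\sum_cX_c\frac{x_c^2}{|x|^2}\,d\tau+\chi+\tilde O(\rho^2),\tag{22}$$
where $\chi=\rho\,t_{\rm end}\sum_lg_{jl}$ does not depend on the initial vector.

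Consider the auxiliary solution started at $\Pi(0)e_a/|\Pi(0)e_a|$. By (20), its squared normalized $a$th coordinate stays above $1-\tilde O(\sqrt\rho)$. By (22), the linear map $\mathcal U$ defined by the whole recursion therefore satisfies
$$\log\|\mathcal U\|_{\rm op}\ge\int X_a\,d\tau+\chi-\tilde O(\sqrt\rho).$$

Given $\mathcal U$ and the earlier rows, the actual $w(0)$ is uniform on the unit sphere of the range of $\Pi(0)$. Hence $|\mathcal Uw(0)|\ge\|\mathcal U\|_{\rm op}/n^2$ with probability $1-O(n^{-3/2})$. Applying (22) to $w$ and using (19),
$$\gamma\int(1-w_a^2)\,d\tau\le2\log n+1.$$
At some step, therefore, $1-w_a^2\le3/\log^2n$. By (20), for large $c_*$ the final value of $w_a^2$ is at least $1-1/\log n$.

Each of the $r$ rows in $I_{L+1}$ thus extracts a source with probability at least $c'/(8\sqrt{\log n})$. Different rows extract different sources, because the columns of $C$ have unit length. The sources are exchangeable, so each is extracted with probability at least $c'\rho/(8\sqrt{\log n})$. This proves 2.2. The runs are independent, and a union bound gives 2.3. □

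*Remark:* The densities (4) satisfy the tail assumption with an absolute $M_0$. For large $n$ and $\kappa\le\kappa_0(n)$, both theorems therefore apply to the same data, with the same stored state and the same prior knowledge. Inspect the outputs at polylogarithmically many prescribed times. With probability tending to one, the ordered rule has shown every source by time $n^2(\log n)^{O(1)}/\kappa^2$, while a symmetric rule has shown none by time $cn^3/(\kappa^2\log^2n)$.

## 5. CONCLUSIONS

We have proved that, among orthogonal equivariant rules, treating the outputs alike can slow extraction by a factor of nearly the number of sources. For the near-Gaussian family (4), no choice of nonlinearity or step size removes this loss. Ordering the outputs and pooling their energies removes it at $O(n^2)$ operations per sample.

Two questions remain open. The first is whether the cubic bound holds for a fixed smooth source density as $n$ grows. The second is whether a rule of the form (2) can hold all $n$ sources at its outputs at once after a nearly quadratic number of samples.
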